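# Sequential transport maps using α-divergences: sharp error bounds and convergence with layers of fixed size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential transport methods approximate a density by composing $L$ Knothe–Rosenblatt maps, each fitted to one of a sequence of bridging densities. Zanger, Zahm, Cui and Schreiber bound the final error in $\alpha$-divergence under two assumptions on the computed densities: every layer reduces the error by a factor $\omega<1$, and a triangle-like inequality holds. We remove the second assumption and find the best constant for every real $\alpha$. For $0<\alpha<1$, no other hypothesis is needed. For the remaining $\alpha$, we use a one-sided bound $r$ on the ratio of consecutive bridging densities, and an estimate uniform in $L$ holds if and only if $\omega r^\alpha<1$. We then remove both assumptions for smooth positive densities on a cube. With Sum-of-Squares layers described by $2\times2$ matrices, and features chosen independently of the target, the error is $O(L^{-2})$ along the whole bridge. If the bridge reaches the target after half of the layers, the final error decays faster than every power of $L$.

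## 1 Introduction

A transport map turns samples of a reference density $\rho$ into samples of a target density $p$. When the map is hard to fit at once, it can be built in layers along bridging densities $\rho=p_0,p_1,\dots,p_L=p$, as proposed by Cui and Dolgov [2] and developed in [3, 4]. In the version of Zanger, Zahm, Cui and Schreiber [1], one starts from $\mathcal T_0=\mathrm{id}$ and computes

$$
g_\ell\in\operatorname*{arg\,min}_{g}D_\alpha(\mathcal T_{\ell-1}^\sharp p_\ell\,\|\,g),\qquad
\mathcal T_\ell=\mathcal T_{\ell-1}\circ\mathcal Q_\ell,\qquad
q_\ell=(\mathcal T_\ell)_\sharp\rho. \tag{1}
$$

Here $D_\alpha$ is the $\alpha$-divergence, $g$ ranges over Sum-of-Squares (SoS) densities, and $\mathcal Q_\ell$ is the Knothe–Rosenblatt (KR) map from $\rho$ to $g_\ell$.

Write $e_\ell=D_\alpha(p_\ell\|q_\ell)$. The convergence theorem of [1] assumes that, for $1\le\ell\le L$ and some $\omega<1$,

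$$D_\alpha(p_\ell\|p_{\ell-1})\le\eta, \tag{A1}$$

$$e_\ell\le\omega\,D_\alpha(p_\ell\|q_{\ell-1}), \tag{A2}$$

$$D_\alpha(p_\ell\|q_{\ell-1})\le(1+\epsilon)D_\alpha(p_\ell\|p_{\ell-1})+e_{\ell-1}. \tag{A3}$$

Its conclusion is

$$e_L\le\frac{\omega(1+\epsilon)}{1-\omega}\,\eta. \tag{2}$$

Assumption (A1) concerns only the bridge, and holds with $\eta=O(L^{-2})$ for regular bridges. Assumption (A2) is an accuracy requirement on each fit. Assumption (A3) concerns the position of the current error relative to the next step of the bridge, and the algorithm does not enforce it.

For $\alpha=1/2$, the triangle inequality for the Hellinger distance makes (A3) unnecessary and gives the constant $\omega/(1-\sqrt\omega)^2$, see [1, 3, 4]. Related tracking problems have been treated for Markov samplers. Xin, Zhan and Zhang [5] use a weak triangle inequality for Rényi divergences, which raises the order of the divergence, and compensate by hypercontractivity. Assumption (A2) offers no such gain. Costa, Morales, An and Kristjuhan [6] use weighted $L^2$ norms for reversible chains, under a sufficient condition that balances contraction against the change of weight. On the approximation side, convergence rates for one map of growing size are proved in [7, 8], and weak convergence of greedy compositions of lazy maps is studied in [9].

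The first result of this paper, Theorem 1, proves $e_L\le K\eta$ without (A3), with the best possible $K$. For $0<\alpha<1$, (A1) and (A2) suffice. For the other $\alpha$, which include both Kullback–Leibler divergences and the $\chi^2$-divergence, they do not. In that case we add a condition on the bridge alone, similar in spirit to the one in [6], and determine its exact threshold. We verify it for tempered and diffusion-based bridges.

The second result, Theorem 2, needs neither (A2) nor (A3). It applies to (1) for every $\alpha\in\mathbb R$ and every smooth positive bridge on $[0,1]^d$, with at most two free parameters per layer. It gives the rate $O(L^{-2})$ throughout the bridge. A simple choice of schedule improves the final error to $O(L^{-n})$ for every $n$.

Section 2 contains the inequalities for $\alpha$-divergences on which both results rest. Sections 3 and 4 prove the two theorems. The longer auxiliary proofs are in Appendix A.

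## 2 Triangle inequalities for α-divergences

For $t,x,y>0$, let

$$
\phi_\alpha(t)=\frac{t^\alpha-1-\alpha(t-1)}{\alpha(\alpha-1)},\qquad
\lambda_\alpha(t)=\frac{t^\alpha-1}{\alpha},\qquad
\Delta_\alpha(x,y)=y\,\phi_\alpha(x/y).
$$

The values at $\alpha\in\{0,1\}$ and at zero arguments are defined by limits. For positive integrable functions, $D_\alpha(f\|g)=\int\Delta_\alpha(f,g)$. We write $\Delta=\Delta_\alpha$ when the order is clear. The divergence is jointly convex, and is unchanged when both arguments are transported by the same diffeomorphism.

Direct expansion gives the duality $\Delta_\alpha(x,y)=\Delta_{1-\alpha}(y,x)$ and the classical three-point identity (see [10])

$$\Delta(x,s)=\phi_\alpha(x)+\Delta(1,s)-\lambda_\alpha(x)\lambda_{1-\alpha}(s). \tag{3}$$

Comparing the two sides as $t\to0,1,\infty$, we also have, with $C=C(\alpha)$,

$$(\sqrt t-1)^2\le C\phi_\alpha(t),\qquad |\lambda_\alpha(t)|\le C\big(\phi_\alpha(t)^{1/2}+\phi_\alpha(t)\big). \tag{4}$$

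In particular, $\|f-g\|_1\le2\|\sqrt f-\sqrt g\|_2\le CD_\alpha(f\|g)^{1/2}$ for probability densities.

The next proposition gives a weighted triangle inequality with a prescribed case of equality.

**Proposition 1.** *Suppose that one of the following holds:*

- *(a) $\alpha\ge1/2$ and $0<z<1<r$;*
- *(b) $\alpha\le1/2$ and $0\le r<1<z$, with $r>0$ if $\alpha\le0$.*

*Set $b=-\lambda_\alpha(r)/\lambda_\alpha(z)>0$ and $a=b\,\phi_\alpha(z)/\phi_\alpha(r)$. Then*

$$\Delta(x,s)\le(1+a)\Delta(x,y)+(1+b)\Delta(y,s) \tag{5}$$

*for all $x,y,s>0$ such that $x\le ry$ in case (a), or $x\ge ry$ in case (b). Equality holds at $(x,y,s)=(r,1,z)$.*

*Proof.* By homogeneity, take $y=1$. Define

$$\Psi(u)=\sup_{s>0}\{u\lambda_{1-\alpha}(s)-\Delta(1,s)\}.$$

By (3), $\Psi(\lambda_\alpha(t))=\phi_\alpha(t)$. Differentiating gives

$$\Psi'(\lambda_\alpha(t))=\lambda_{1-\alpha}(t),\qquad \Psi''(\lambda_\alpha(t))=t^{1-2\alpha}.$$

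Let $I$ be the range of $\lambda_\alpha$, except in case (b) with $\alpha>0$, where we take $I=\mathbb R$. In that case, for $u\le-1/\alpha$, the expression under the supremum has derivative $s^{-\alpha}(u-\lambda_\alpha(s))<0$. Hence $\Psi(u)=-(1+u)/(1-\alpha)$ there, which is the affine $C^1$ continuation of $\Psi$.

It follows that the positive function

$$G(u)=\frac{\Psi(u)}{u^2}=\int_0^1(1-\tau)\Psi''(\tau u)\,d\tau$$

is nonincreasing on $I$ in case (a), and nondecreasing on $I$ in case (b).

Put $u=\lambda_\alpha(x)$. By (3) and the definition of $\Psi$,

$$\Delta(x,s)\le\phi_\alpha(x)+(1+b)\Delta(1,s)+b\,\Psi(-u/b).$$

In case (a), $u\le\lambda_\alpha(r)$ and $-u/b\ge\lambda_\alpha(z)$. In case (b), both inequalities are reversed. In either case $-u/b\in I$, $G(u)\ge G(\lambda_\alpha(r))$ and $G(-u/b)\le G(\lambda_\alpha(z))$. Therefore

$$\Psi(-u/b)\le\frac{G(\lambda_\alpha(z))}{b^2G(\lambda_\alpha(r))}\,\Psi(u)=\frac{\phi_\alpha(z)}{\phi_\alpha(r)}\,\phi_\alpha(x),$$

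which proves (5). When $x=r$, we have $-u/b=\lambda_\alpha(z)$ and the supremum is attained at $s=z$, so every step is an equality. ∎

Section 4 also uses the following perturbation estimate.

**Proposition 2.** *There is $C=C(\alpha)$ such that, for positive densities $f,g$ and any function $\theta$ with $|\theta|\le1$,*

$$D_\alpha(e^\theta f\|g)^{1/2}\le(1+C\|\theta\|_\infty)D_\alpha(f\|g)^{1/2}+C\|\theta\|_{L^2(f)}.$$

*Proof.* Write $D=D_\alpha(f\|g)=\int\phi_{1-\alpha}(g/f)f$, which we may assume finite. By (3),

$$D_\alpha(e^\theta f\|g)=D+\int\phi_\alpha(e^\theta)f-\int\lambda_\alpha(e^\theta)\lambda_{1-\alpha}(g/f)f.$$

We have $\phi_\alpha(e^\theta)\le C\theta^2$ and $|\lambda_\alpha(e^\theta)|\le C|\theta|$. By (4) at order $1-\alpha$ and the Cauchy–Schwarz inequality, the right side is at most

$$(1+C\|\theta\|_\infty)D+C\|\theta\|_{L^2(f)}D^{1/2}+C\|\theta\|_{L^2(f)}^2.$$

Taking square roots and enlarging $C$ gives the claim. ∎

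## 3 Sequential transport maps without the triangle assumption

In this section, $p_\ell$ and $q_\ell$ are any positive integrable functions with $p_0=q_0=\rho$. They need not be normalized. Fix $0<\omega<1$.

**Assumption (R).**

- If $\alpha\ge1$, there is $r>1$ such that $p_\ell\le rp_{\ell-1}$ for all $\ell$.
- If $\alpha\le0$, there is $0<r<1$ such that $p_\ell\ge rp_{\ell-1}$ for all $\ell$.
- If $0<\alpha<1$, nothing is assumed. As notation, we set $r=0$ for $\alpha\le1/2$ and $r=1/\omega$ for $\alpha>1/2$. Then $\omega r^\alpha<1$ automatically.

When $\omega r^\alpha<1$, define $z\ge0$ and $K$ by

$$\Delta(1,z)=\omega\Delta(r,z),\qquad (r-1)(z-1)<0,\qquad K=\frac{\Delta(1,z)}{\Delta(r,1)}, \tag{6}$$

where $z=0$ is allowed only for $\alpha<1$. To see that $z$ is well defined, use the identity

$$\frac{\Delta(r,z)}{\Delta(1,z)}=r^\alpha+\frac{\phi_\alpha(r)+(1-z)\lambda_\alpha(r)}{\Delta(1,z)}. \tag{7}$$

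Both terms of the last numerator are positive. By convexity of $\Delta(1,\cdot)$, the ratio decreases strictly from $+\infty$ as $z$ moves away from $1$. For $0<\alpha\le1/2$, its limit is $1$. For $1/2<\alpha<1$, it reaches $1/\omega$ at $z=0$. For $\alpha\notin(0,1)$, its limit is $r^\alpha$ and is not attained. Thus (6) has exactly one solution if $\omega r^\alpha<1$, and none otherwise.

**Theorem 1.** *Let $\alpha\in\mathbb R$. Assume (A1), (A2) and (R), with $\omega r^\alpha<1$. Then*

$$D_\alpha(p_\ell\|q_\ell)\le K\eta\qquad\text{for all }\ell\le L.$$

*In particular, (A1) and (A2) alone give this bound for $0<\alpha<1$. The constant is as follows.*

1. *For $1/2\le\alpha<1$,*
$$K=\frac{\alpha\omega}{\alpha+(1-\alpha)\omega-\omega^{1-\alpha}}.$$
2. *For $0<\alpha\le1/2$, $K=\omega z$, where $z>1$ solves $z^{1-\alpha}=\alpha+(1-\alpha)(1-\omega)z$. Hence $K\le\omega\,[(1-\alpha)(1-\omega)]^{-1/\alpha}$.*
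3. *For $\alpha\notin(0,1)$, $K\to\omega/(1-\sqrt\omega)^2$ as $r\to1$.*

*Proof.* We claim that there are $c_1,c_2>0$ such that

$$\Delta(x,s)\le c_1\Delta(x,y)+c_2\Delta(y,s) \tag{8}$$

holds pointwise at $(x,y,s)=(p_\ell,p_{\ell-1},q_{\ell-1})$, with equality at $(r,1,z)$. Unless $1/2<\alpha<1$, this is Proposition 1. For $1/2<\alpha<1$, apply case (b) of that proposition at order $1-\alpha$, with the pair $(0,1/\omega)$ in place of $(r,z)$. By duality, (8) then holds for all positive triples, with equality at $(1/\omega,1,0)=(r,1,z)$.

Dividing the case of equality by $\Delta(r,1)$ and using (6) gives $K=\omega(c_1+c_2K)$. In particular, $\omega c_2<1$. Integrating (8) and applying (A1) and (A2), we obtain $e_\ell\le\omega(c_1\eta+c_2e_{\ell-1})$, that is,

$$e_\ell-K\eta\le\omega c_2\,(e_{\ell-1}-K\eta). \tag{9}$$

Since $e_0=0$, the bound follows.

Items 1 and 2 follow from (6) and the values $\Delta(x,0)=x/(1-\alpha)$ and $\Delta(0,y)=y/\alpha$. Both formulas give $\omega/(1-\sqrt\omega)^2$ at $\alpha=1/2$.

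For item 3, write $z=1-c(r-1)$. For fixed $c>0$, Taylor expansion gives $\Delta(1,z)/\Delta(r,z)\to c^2/(1+c)^2$ as $r\to1$. By the monotonicity of (7), the solution of (6) satisfies $c\to\sqrt\omega/(1-\sqrt\omega)$. Finally, $K=c^2+o(1)$. ∎

### 3.1 Optimality of the constant and of Assumption (R)

**Proposition 3.** *Consider all sequences of probability densities satisfying (A1) and (A2), with $L$ and $\eta>0$ arbitrary.*

1. *Under (R) with $\omega r^\alpha<1$, the supremum of $e_L/\eta$ equals $K$.*
2. *Under (R) with $\omega r^\alpha\ge1$, the supremum is infinite.*
3. *If $\alpha\notin(0,1)$ and (R) is dropped, the supremum is infinite already for $L=2$.*

The proof is in Appendix A.1.

**Remark 1.** As $\omega\to1$, the optimal constant is equivalent to $2(1-\alpha)^{-1}(1-\omega)^{-2}$ for $1/2\le\alpha<1$, and to $[(1-\alpha)(1-\omega)]^{-1/\alpha}$ for $0<\alpha\le1/2$. So the milder factor $(1-\omega)^{-1}$ in (2) depends on (A3). For a particular run in which (A3) happens to hold with a small $\epsilon$, (2) can be the smaller bound.

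### 3.2 Validation for tempered and diffusion-based bridges

We consider two families of normalized bridges.

- *Tempered:* $p_\ell\propto e^{-\ell V/L}\rho$, where $V\ge0$ and $\int V^2\rho<\infty$.
- *Diffusion-based:* $\rho=\mathcal N(0,I_d)$ and $p=\nu*\mathcal N(0,\vartheta I_d)$, where $\nu$ is a compactly supported probability measure and $0<\vartheta<1$. The density $p_\ell$ is the Ornstein–Uhlenbeck evolution of $p$ at time $\log(L/\ell)$. This covers any bounded data distribution when the reverse diffusion is stopped at a positive time.

**Proposition 4.** *For either bridge and every $\alpha>0$,*

$$\eta_L:=\max_\ell D_\alpha(p_\ell\|p_{\ell-1})=O(L^{-2}),$$

*and (A2) alone, with $\omega$ fixed, implies $e_L=O(L^{-2})$. For $\alpha\ge1$, more precisely,*

$$e_L\le\Big(\frac{\omega}{(1-\sqrt\omega)^2}+o(1)\Big)\eta_L\qquad(L\to\infty). \tag{10}$$

*For the tempered bridge with bounded $V$, these conclusions, including (10), also hold for $\alpha\le0$.*

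The proof is in Appendix A.2.

## 4 Sequential transport maps using SoS densities of fixed size

We now remove (A2) as well. Let $\mathcal X=[0,1]^d$ and $\rho=1$. Let $(\bar p_t)_{0\le t\le1}$ be probability densities with $\bar p_0=\rho$ and $\bar p_1=p$, such that $(t,x)\mapsto\bar p_t(x)$ is positive and $C^\infty$ on $[0,1]\times\mathcal X$. Tempering provides such a path for every smooth positive target. We take

$$p_\ell=\bar p_{t_\ell},\qquad 0=t_0\le\dots\le t_L=1,\qquad t_\ell-t_{\ell-1}\le2/L. \tag{11}$$

**Example 1 (A fixed degree can stall).** Let $\alpha=1$, and let every layer be a sum of squares of polynomials of degree at most $m$. Take $\bar p_t(x)=1+t\psi(x_1)/2$, where $\psi$ is the Legendre polynomial of degree $2m+1$ on $[0,1]$ with $\|\psi\|_\infty=1$. By orthogonality, $g=1$ satisfies the first-order condition in (1) at every step. Thus $q_L=\rho$ for all $L$, and (A2) fails for every $\omega<1$.

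We therefore keep the number of features fixed, but change them from one layer to the next.

### 4.1 Layers with two features

We use either of the following families of spaces $E_1,E_2,\dots$, and set

$$\mathcal G_j=\{1+v:\ v\in E_j,\ 1+v\ge0\}.$$

*Legendre layers.* Let $E_j=\mathbb R\psi_j$, where $\psi_1,\psi_2,\dots$ are the nonconstant orthonormal tensorized Legendre polynomials, ordered by total degree. Then $\mathcal G_j$ consists of the normalized SoS functions $\Phi^\top A\Phi$ with diagonal $A\succeq0$ and $\Phi=(\sqrt{\psi_j-\min\psi_j},\sqrt{\max\psi_j-\psi_j})$.

*Fourier layers.* Here we also require the path to extend smoothly and periodically in $x$. Enumerate $(\mathbb Z^d\setminus\{0\})/\pm$ as $k_1,k_2,\dots$ by nondecreasing length, and let $E_j$ be spanned by $\cos(2\pi k_j\cdot x)$ and $\sin(2\pi k_j\cdot x)$. Then $\mathcal G_j$ consists of all normalized SoS functions $\Phi^\top A\Phi$ with $A\succeq0$ and $\Phi=\sqrt2(\cos(\pi k_j\cdot x),\sin(\pi k_j\cdot x))$.

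In both cases the $E_j$ form an orthogonal decomposition of the mean-zero functions in $L^2(\mathcal X)$. Let $P_j$ be the orthogonal projection onto $E_j$. For every $m$ there are $C_m$ and $m'$ such that

$$\|y\|_{C^m}\le C_mj^{2m+1/2}\|y\|_2\quad(y\in E_j),\qquad \|P_jf\|_2\le C_mj^{-m}\|f\|_{C^{m'}}, \tag{12}$$

with $f$ periodic in the Fourier case. Indeed, the degree or frequency of $E_j$ is of order $j^{1/d}$. The first bound is immediate for Fourier layers. For Legendre layers it follows from $\|\psi_j\|_\infty\le Cj^{1/2}$ and Markov's inequality for polynomials. The second follows by repeated integration by parts with the Laplacian, or with the Legendre operator $\sum_i\partial_i(x_i(1-x_i)\partial_i)$.

To choose the space for layer $\ell$, write $\ell=2^i(2u+1)$ with integers $i,u\ge0$, and set

$$j_\ell=1+\big(u\bmod\lceil2^{i/10}\rceil\big).$$

This sequence depends on neither $L$ nor the target. We only use two of its properties:

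$$j_\ell\le2\ell^{1/10},\qquad\text{and each }j\text{ occurs among any }8j^{11}\text{ consecutive terms}. \tag{13}$$

For the second, take the least $i$ with $2^i\ge j^{10}$. Then $j_\ell=j$ on a full residue class modulo $2^{i+1}\lceil2^{i/10}\rceil\le8j^{11}$.

Layer $\ell$ solves the convex problem (1) over $\mathcal G_{j_\ell}$. A minimizer exists by compactness and lower semicontinuity. Minimizing over the cone generated by $\mathcal G_{j_\ell}$ and normalizing afterwards, as in [1], gives the same layer. This is because $D_\alpha(f\|Zg)=Z^{1-\alpha}D_\alpha(f\|g)+\Delta(1,Z)$ for probability densities $f,g$ and $Z>0$.

### 4.2 Convergence without assumptions on the iterates

**Theorem 2.** *Let $\alpha\in\mathbb R$, and run (1) with the bridge (11) and the classes $\mathcal G_{j_\ell}$. For all sufficiently large $L$, every $g_\ell$ is positive and*

$$\max_{\ell\le L}D_\alpha(p_\ell\|q_\ell)\le CL^{-2}.$$

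*If $t_\ell=\min(2\ell/L,1)$, then moreover*

$$D_\alpha(p\|q_L)=O(L^{-2n})\qquad\text{for every }n\ge1.$$

*The constants depend only on $\alpha$, $d$, the path $(\bar p_t)$ and, in the second bound, $n$.*

The proof follows a classical strategy for nonlinear difference schemes, due to Strang [11]. We construct a smooth sequence that solves the scheme to high order, and show that the computed sequence stays close to it. No bound on the derivatives of the computed maps is needed.

For a smooth positive probability density $q$, let $S_q$ be its Rosenblatt map [12]. Its $i$-th component is the distribution function of $x_i$ given $x_1,\dots,x_{i-1}$. It is the unique increasing triangular diffeomorphism of $\mathcal X$ that pushes $q$ to $\rho$. Define

$$q\star g=q\cdot(g\circ S_q).$$

Uniqueness gives $S_{q\star g}=S_g\circ S_q$, so $\star$ is associative. The iterates of (1) satisfy $q_\ell=q_{\ell-1}\star g_\ell$ and $\mathcal T_\ell=S_{q_\ell}^{-1}$.

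The first ingredient is proved one conditional at a time, as in Talagrand's proof of his transport inequality [13].

**Proposition 5.** *For smooth positive probability densities $f,q$ on $\mathcal X$,*

$$\|S_f-S_q\|_{L^2(f)}\le C(\alpha,d)\,D_\alpha(f\|q)^{1/2}.$$

*Proof.* Let $f_i,q_i$ be the conditional densities of $x_i$ given the preceding variables, and use the subscripts $<i$ and $\le i$ for marginals. The $i$-th components of the two maps differ by at most $\frac12\|f_i-q_i\|_{L^1(dx_i)}\le\|\sqrt{f_i}-\sqrt{q_i}\|_{L^2(dx_i)}$. Their distance in $L^2(f)$ is thus at most

$$\|\sqrt{f_{<i}}(\sqrt{f_i}-\sqrt{q_i})\|_2\le\|\sqrt{f_{\le i}}-\sqrt{q_{\le i}}\|_2+\|\sqrt{f_{<i}}-\sqrt{q_{<i}}\|_2\le2\|\sqrt f-\sqrt q\|_2.$$

Sum over $i$ and apply (4). ∎

The second ingredient is the comparison sequence. From now on, $h=1/L$.

**Proposition 6.** *Fix an integer $n\ge1$. For large $L$ there are smooth positive probability densities $\hat q_0=\rho,\hat q_1,\dots,\hat q_L$ and functions $v_\ell\in E_{j_\ell}$ such that, with $C$ independent of $\ell$ and $L$,*

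$$\|\log(p_\ell/\hat q_\ell)\|_\infty+\|v_\ell\|_{C^1}\le Ch, \tag{14}$$

$$\Big\|\log\frac{\hat q_\ell}{\hat q_{\ell-1}\star(1+v_\ell)}\Big\|_\infty\le Ch^{n+1}, \tag{15}$$

$$\Big|\int\lambda_\alpha(p_\ell/\hat q_\ell)\,(y\circ S_{\hat q_{\ell-1}})\,\hat q_{\ell-1}\Big|\le Ch^{n+1}\|y\|_2\qquad(y\in E_{j_\ell}). \tag{16}$$

*If $t_\ell=\min(2\ell/L,1)$, then also $\|\log(p/\hat q_L)\|_\infty\le Ch^n$.*

The proof is in Appendix A.3. Estimate (15) is an approximate version of the update in (1), and (16) is an approximate version of its first-order optimality condition.

*Proof of Theorem 2.* Fix $n$, take $\hat q_\ell$ and $v_\ell$ from Proposition 6, and set

$$F_\ell=D_\alpha(\hat q_\ell\|q_\ell),\qquad\delta_\ell^2=F_\ell+h^{2n}.$$

Below, the constants $c,C>0$ and the meaning of "small $h$" do not depend on $\ell$ or on the iterates. We prove the following for small $h$: if $q_{\ell-1}$ is smooth and positive and $\delta_{\ell-1}^2\le h$, then

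$$g_\ell\ge1/2\qquad\text{and}\qquad\delta_\ell^2\le(1+Ch)\,\delta_{\ell-1}^2. \tag{17}$$

Write $q,\hat q,\mathcal T,\delta$ for the objects with index $\ell-1$. Set $f=\mathcal T^\sharp p_\ell$ and $\hat f=\mathcal T^\sharp\hat q_\ell$, and define

$$J(v)=D_\alpha(f\|1+v),\qquad\hat J(v)=D_\alpha(\hat f\|1+v)=D_\alpha(\hat q_\ell\|q\star(1+v)).$$

Then $v_*=g_\ell-1$ minimizes $J$, and $F_\ell=\hat J(v_*)$. By (12) and (13),

$$\|y\|_{C^1}\le Ch^{-1/4}\|y\|_2\qquad(y\in E_{j_\ell}). \tag{18}$$

*Step 1: the comparison layer.* Define $\theta$ by $\hat q_\ell=e^\theta\hat q\,(1+v_\ell\circ S_q)$. By (14) and (15),

$$|\theta|\le Ch|S_{\hat q}-S_q|+Ch^{n+1}.$$

Hence $\|\theta\|_\infty\le Ch$, and Proposition 5 gives $\|\theta\|_{L^2(\hat q)}\le Ch\delta$. By homogeneity of $\Delta$ and Proposition 2,

$$\hat J(v_\ell)\le(1+Ch)D_\alpha(e^\theta\hat q\|q)\le F_{\ell-1}+Ch\delta^2. \tag{19}$$

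*Step 2: strong convexity.* By (11) and (14), $|\log(p_\ell/\hat q)|\le Ch$. Proposition 2 then gives

$$J(v_*)\le J(0)=D_\alpha(p_\ell\|q)\le C(\delta+h)^2\le Ch.$$

By (4) and the triangle inequality in $L^2$, we get $\|\sqrt{1+v_*}-1\|_2\le Ch^{1/2}$. Together with (18), this yields

$$\|v_*\|_\infty\le Ch^{-1/4}\|v_*\|_2\le Ch^{1/4}(2+\|v_*\|_\infty).$$

So $\|v_*\|_\infty\le1/2$ for small $h$, which is the first part of (17).

Put $y=v_*-v_\ell$ and $v(s)=v_\ell+sy$ for $0\le s\le1$, so that $|v(s)|\le1/2$. The set where $f\notin[1/2,2]$ has measure at most $CJ(0)\le Ch$. Since $\partial_g\Delta(f,g)=-\lambda_\alpha(f/g)$,

$$\frac{d^2}{ds^2}J(v(s))=\int f^\alpha(1+v(s))^{-1-\alpha}y^2\ge c\big(\|y\|_2^2-Ch\|y\|_\infty^2\big)\ge c(1-Ch^{1/2})\|y\|_2^2.$$

The minimum over $s$ is attained at $s=1$. Therefore, with a smaller $c$,

$$J(v_*)\le J(v_\ell)-c\|y\|_2^2. \tag{20}$$

*Step 3: comparison of the two objectives.* We have

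$$\frac{d}{ds}(\hat J-J)(v(s))=\int\lambda_\alpha(f/\hat f)\,\xi_s^\alpha\,y,\qquad\xi_s=\frac{\hat f}{1+v(s)}, \tag{21}$$

and $|\lambda_\alpha(f/\hat f)|\le Ch$ by (14). By (19), $\int\phi_\alpha(\xi_0)\le2\hat J(v_\ell)\le C\delta^2$, so (4) gives $\|\xi_0^\alpha-1\|_1\le C\delta$. Also, $|\xi_s^\alpha-\xi_0^\alpha|\le C\|y\|_\infty\xi_0^\alpha$ and $\|\mathcal T^\sharp\hat q-1\|_1=\|\hat q-q\|_1\le C\delta$.

Thus, replacing $\xi_s^\alpha$ by $\mathcal T^\sharp\hat q$ changes the integral in (21) by at most $Ch\|y\|_\infty(\delta+\|y\|_\infty)$. After a change of variables, the new integral is

$$\int\lambda_\alpha(p_\ell/\hat q_\ell)\,(y\circ S_q)\,\hat q.$$

By Proposition 5, replacing $S_q$ by $S_{\hat q}$ changes it by at most $Ch\delta\|y\|_{C^1}$. What remains is at most $Ch^{n+1}\|y\|_2\le Ch\delta\|y\|_2$ in absolute value, by (16). Using (18), we conclude that

$$\Big|\frac d{ds}(\hat J-J)(v(s))\Big|\le Ch^{3/4}\delta\|y\|_2+Ch^{1/2}\|y\|_2^2.$$

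*Step 4: conclusion.* Integrate the last bound over $s$ and use (20). For small $h$,

$$F_\ell\le\hat J(v_\ell)-\frac c2\|y\|_2^2+Ch^{3/4}\delta\|y\|_2\le\hat J(v_\ell)+Ch^{3/2}\delta^2.$$

With (19), this proves (17).

Since $\delta_0^2=h^{2n}$, induction gives $\delta_\ell^2\le e^Ch^{2n}$ for all $\ell\le L$, provided $L$ is large enough that $e^Ch^{2n}\le h$. A last application of Proposition 2 gives

$$D_\alpha(p_\ell\|q_\ell)^{1/2}\le Ch^n+C\|\log(p_\ell/\hat q_\ell)\|_\infty.$$

The first assertion follows from (14) with $n=1$. The second follows from the last statement of Proposition 6. ∎

## 5 Conclusion and Outlook

Theorem 1 and Proposition 3 determine, for every real $\alpha$, the worst-case error of a sequential transport whose layers each gain a factor $\omega$. Theorem 2 shows that, for smooth bridges on a cube, no such gain has to be assumed. Convex fits with at most two parameters per layer already converge faster than any power of the depth.

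Theorem 2 concerns exact minimization of exact divergences. Its constants are not explicit and may grow quickly with the dimension and with the concentration of the target. In particular, it does not show that many small layers cost less than one large layer. Quantifying these constants, including the sampling error, and treating Gaussian references on $\mathbb R^d$ are natural next steps.

## Appendix A Proofs

### A.1 Proof of Proposition 3

Set $z_0=1$. Define $z_\ell>0$, on the side of $1$ opposite to $r$, by

$$\Delta(1,z_\ell)=\omega\Delta(r,z_{\ell-1}),\qquad\text{and put}\quad K_\ell=\frac{\Delta(1,z_\ell)}{\Delta(r,1)}. \tag{22}$$

Unless $1/2<\alpha<1$, the function $\Delta(1,\cdot)$ is unbounded on that side, so $z_\ell$ exists. For $1/2<\alpha<1$, it exists because $\omega\Delta(r,z_{\ell-1})<\omega\Delta(r,0)=\Delta(1,0)$.

Both $\Delta(1,z)$ and $\Delta(r,z)$ increase as $z$ moves away from $1$ on that side, so $K_\ell$ increases. If it is bounded, then $z_\ell$ converges to a solution of (6). Hence $\lim K_\ell\ge K$ if $\omega r^\alpha<1$, and $\lim K_\ell=\infty$ otherwise.

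We now show that $e_L/\eta$ can come arbitrarily close to $K_L$. Suppose first that $r>0$. Fix $L$ and $\omega'<\omega$, and let $z'_\ell$ be given by (22) with $\omega'$ in place of $\omega$. Choose disjoint sets $B_1,\dots,B_{L+1}$, each of $\rho$-mass $\varepsilon$. On $B_i$, define

$$
\frac{p_\ell}{\rho}=\begin{cases}r,&i\le\ell,\\1,&i>\ell,\end{cases}
\qquad\qquad
\frac{q_\ell}{\rho}=\begin{cases}r,&i\le\ell,\\z'_\ell,&i=\ell+1,\\1,&i>\ell+1.\end{cases}
$$

Outside these sets, let each ratio be the constant that makes the total mass one. These constants are $1+O(\varepsilon)$, so the complement contributes $O(\varepsilon^2)$ to each divergence. Thus $p_0=q_0=\rho$ and

$$
\begin{aligned}
D_\alpha(p_\ell\|p_{\ell-1})&=\varepsilon\Delta(r,1)+O(\varepsilon^2),\\
D_\alpha(p_\ell\|q_{\ell-1})&=\varepsilon\Delta(r,z'_{\ell-1})+O(\varepsilon^2),\\
D_\alpha(p_\ell\|q_\ell)&=\varepsilon\Delta(1,z'_\ell)+O(\varepsilon^2).
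\end{aligned}
$$

For small $\varepsilon$, (A2) and (R) hold, and (A1) holds with $\eta=\varepsilon\Delta(r,1)+O(\varepsilon^2)$. Letting $\varepsilon\to0$ and then $\omega'\to\omega$ gives $e_L/\eta\to K_L$. For $0<\alpha\le1/2$, where $r=0$, use a small positive $r$ and the continuity of $K_L$ at $r=0$. Together with Theorem 1, this proves items 1 and 2.

For item 3, (7) and (22) give

$$K_2=\omega+\omega^2r^\alpha+\omega(1-z_1)\frac{\lambda_\alpha(r)}{\phi_\alpha(r)},$$

and all three terms are positive. The second is unbounded as $r\to\infty$ if $\alpha\ge1$, and as $r\to0$ if $\alpha<0$. If $\alpha=0$ and $r\to0$, then $z_1\to\infty$ and $\lambda_0(r)/\phi_0(r)\to-1$, so the third is unbounded. ∎

### A.2 Proof of Proposition 4

*Tempered bridge.* Let $m_k=\int V^k\rho$ for $k=1,2$. Since $V^k$ increases and $e^{-\beta V}$ decreases with $V$, Chebyshev's covariance inequality gives $\int V^kp_\ell\le m_k$. By Jensen's inequality,

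$$\log\frac{p_\ell}{p_{\ell-1}}=c_\ell-\frac VL,\qquad 0\le c_\ell=-\log\int e^{-V/L}p_{\ell-1}\le\frac{m_1}L.$$

The bound $\phi_\alpha(e^s)\le Cs^2$ holds for $s\le1$ if $\alpha>0$, and for $|s|\le1$ for every $\alpha$. Hence $\eta_L\le C(m_1^2+m_2)L^{-2}$ for large $L$ in all the stated cases. Assumption (R) holds with $r=e^{(1+m_1)/L}$ if $\alpha\ge1$, and with $r=e^{-(1+\|V\|_\infty)/L}$ if $\alpha\le0$. In both cases $r\to1$, and Theorem 1 gives the conclusions.

*Diffusion-based bridge.* Suppose that $\nu$ is supported in $\{|y|\le R\}$. Put $\Sigma_s=1-(1-\vartheta)s^2$ and $N_{s,y}=\mathcal N(sy,\Sigma_sI_d)$, so that $p_\ell=\int N_{\ell/L,y}\,d\nu(y)$.

By Gaussian integration, $D_\alpha(N_{s',y}\|N_{s,y})$ is a smooth function of $(s,s',y)$ near the compact set $\{s=s'\in[0,1],\ |y|\le R\}$. It is nonnegative and vanishes when $s=s'$, so it is at most $C(s'-s)^2$ near that set. Joint convexity gives $\eta_L=O(L^{-2})$. For $0<\alpha<1$, Theorem 1 finishes the proof.

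Let $\alpha\ge1$. For $s<s'$, maximizing a concave quadratic gives

$$\sup_x\log\frac{N_{s',y}(x)}{N_{s,y}(x)}=\frac d2\log\frac{\Sigma_s}{\Sigma_{s'}}+\frac{|y|^2(s'-s)^2}{2(\Sigma_s-\Sigma_{s'})}.$$

Consequently,

$$\log\frac{p_\ell}{p_{\ell-1}}\le\frac d{\vartheta L}+\frac{R^2}{2(1-\vartheta)(2\ell-1)}.$$

Fix $r>1$ with $\omega r^\alpha<1$. There is $\ell_0$, independent of $L$, such that $p_\ell\le rp_{\ell-1}$ for $\ell>\ell_0$ and large $L$. The first $\ell_0$ ratios are bounded by a constant $r_0>1$ independent of $L$. Proposition 1 with the pair $(r_0,1/2)$, together with (A2), therefore gives $e_{\ell_0}\le C\eta_L$. For the later steps (9) applies, and

$$e_L\le\big(K+C(\omega c_2)^{L-\ell_0}\big)\eta_L.$$

Since $\omega c_2<1$, letting $L\to\infty$ and then $r\to1$ proves (10). ∎

### A.3 Proof of Proposition 6

In this proof, $f=\mathcal O(h^k)$ means that $\|f\|_{C^m}\le C_mh^k$ for *every* $m$, uniformly in $\ell$ and in large $L$. In the Fourier case, $S_q-\mathrm{id}$ and $S_q^{-1}-\mathrm{id}$ are smooth and periodic whenever $q$ is, so all scalar functions below are periodic.

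*Step 1: the equations.* Set $\sigma_\ell=(p_\ell/p_{\ell-1})\circ S_{p_{\ell-1}}^{-1}-1$. Then $p_\ell=p_{\ell-1}\star(1+\sigma_\ell)$, the function $\sigma_\ell$ has mean zero, and $\sigma_\ell=\mathcal O(h)$ by smoothness of the path. We look for

$$\hat q_\ell=p_\ell\star(1+w_\ell),\qquad w_0=0,\qquad\int w_\ell=0.$$

For small mean-zero functions $a,b$, define

$$N(a,b)=(1+a)\star(1+b)-1-a-b=(b\circ S_{1+a}-b)+a\,(b\circ S_{1+a}).$$

It has mean zero, because $\star$ preserves probability densities. For a sequence $X=(w_\ell,v_\ell)_\ell$, set

$$
\begin{aligned}
\mathcal A_\ell(X)&=-\sigma_\ell+N(w_{\ell-1},v_\ell)-N(\sigma_\ell,w_\ell),\\
\mathcal B_\ell(X)&=w_\ell+\lambda_\alpha\Big(\frac1{1+w_\ell}\Big)\circ S_{1+\sigma_\ell}\circ S_{1+w_{\ell-1}}^{-1}.
\end{aligned}
$$

By associativity,

$$\hat q_\ell-\hat q_{\ell-1}\star(1+v_\ell)=p_{\ell-1}\cdot\big(w_\ell-w_{\ell-1}-v_\ell-\mathcal A_\ell(X)\big)\circ S_{p_{\ell-1}}.$$

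Moreover, $S_{p_\ell}\circ S_{\hat q_{\ell-1}}^{-1}=S_{1+\sigma_\ell}\circ S_{1+w_{\ell-1}}^{-1}$, so the integral in (16) equals $\int(\mathcal B_\ell(X)-w_\ell)\,y$.

To prove (14)–(16), it is therefore enough to find $X=\mathcal O(h)$, with $v_\ell\in E_{j_\ell}$, that satisfies

$$w_\ell=w_{\ell-1}+v_\ell+\mathcal A_\ell,\qquad P_{j_\ell}w_\ell=P_{j_\ell}\mathcal B_\ell \tag{23}$$

up to errors $\mathcal O(h^{n+1})$ when $(\mathcal A,\mathcal B)=(\mathcal A(X),\mathcal B(X))$.

*Step 2: the linear problem.* Regard $\mathcal A_\ell,\mathcal B_\ell$ as given data, with $\int\mathcal A_\ell=0$. Then (23) has a unique solution with $w_0=0$ and $v_\ell\in E_{j_\ell}$, obtained recursively from $v_\ell=P_{j_\ell}(\mathcal B_\ell-w_{\ell-1}-\mathcal A_\ell)$. It is linear in the data, and each $w_\ell$ has mean zero.

Fix $j$ and $\ell$. Let $i\le\ell$ be the last index with $j_i=j$, and take $i=0$ and $\mathcal B_0=0$ if there is none. By (23) and (13),

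$$P_jw_\ell=P_j(\mathcal B_i+\mathcal A_{i+1}+\dots+\mathcal A_\ell),\qquad\ell-i<8j^{11}. \tag{24}$$

If the data are $\mathcal O(h^k)$, then (12) gives

$$\|P_jw_\ell\|_{C^m}\le C_{m,M}\,j^{-M}h^k\qquad\text{for all }m,M. \tag{25}$$

Summing over $j$ shows that $w_\ell=\mathcal O(h^k)$, and then $v_\ell=\mathcal O(h^k)$ by (23).

*Step 3: the nonlinear terms gain a factor $h$.* We claim that, if $X,X'=\mathcal O(h)$ and $X-X'=\mathcal O(h^k)$ with $k\ge1$, then

$$\mathcal A(X)-\mathcal A(X')=\mathcal O(h^{k+1}),\qquad\mathcal B(X)-\mathcal B(X')=\mathcal O(h^{k+1}). \tag{26}$$

For self-maps $\Theta,\Theta'$ of the convex set $\mathcal X$ that are bounded in $C^m$, the mean value formula and the chain rule give

$$\|b\circ\Theta-b\circ\Theta'\|_{C^m}\le C_m\|b\|_{C^{m+1}}\|\Theta-\Theta'\|_{C^m}. \tag{27}$$

Each component of $S_{1+a}$ is a quotient of partial integrals of $1+a$, with denominator close to one. Hence $a,a'=\mathcal O(h)$ and $a-a'=\mathcal O(h^k)$ imply $S_{1+a}=\mathrm{id}+\mathcal O(h)$ and $S_{1+a}-S_{1+a'}=\mathcal O(h^k)$.

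The inverse maps are bounded in every $C^m$ by the inverse function theorem. The two estimates then pass to compositions and inverses, by (27) and the identity

$$\Theta^{-1}-\Theta'^{-1}=(\Theta^{-1}\circ\Theta'-\Theta^{-1}\circ\Theta)\circ\Theta'^{-1}.$$

Now $\lambda_\alpha(1/(1+w))=-w+w^2\chi(w)$, with $\chi$ smooth near zero. Thus $\mathcal A_\ell+\sigma_\ell$ and $\mathcal B_\ell$ are signed sums of terms of the forms

$$b\circ\Theta-b,\qquad a\,(b\circ\Theta),\qquad(b^2\chi(b))\circ\Theta, \tag{28}$$

where $b\in\{v_\ell,w_\ell\}$, $a=\mathcal O(h)$ and $\Theta=\mathrm{id}+\mathcal O(h)$. On passing from $X$ to $X'$, each of $a,b,\Theta$ changes by $\mathcal O(h^k)$. The change in a term of the first form is

$$\big[(b-b')\circ\Theta-(b-b')\big]+\big[b'\circ\Theta-b'\circ\Theta'\big]=\mathcal O(h^{k+1}),$$

by (27). For the other two forms, the same bound follows from the product rule and (27). This proves (26).

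*Step 4: iteration.* Let $X^0=0$, and let $X^{k+1}$ solve (23) with data $\mathcal A(X^k),\mathcal B(X^k)$. The first data are $(-\sigma,0)$, so $X^1=\mathcal O(h)$. Steps 2 and 3 give $X^k-X^{k-1}=\mathcal O(h^k)$ for $1\le k\le n$. Only $n$ iterations are made, so all densities involved are positive for large $L$.

By (26), the data at $X^n$ and at $X^{n-1}$ differ by $\mathcal O(h^{n+1})$. Thus $X=X^n$ satisfies the requirement of Step 1, which proves (14)–(16).

*Step 5: the final error.* Suppose that $t_\ell=\min(2\ell/L,1)$. Call a sequence *negligible* if, for every $\gamma>1/2$ and every $k$, it is $\mathcal O(h^k)$ uniformly over $\ell\ge\gamma L$. Both $\sigma$ and $X^0$ are negligible. If $X^k$ is negligible, then so are $\mathcal A(X^k)$ and $\mathcal B(X^k)$, by (28).

To see that $X^{k+1}$ is then negligible, fix $1/2<\gamma'<\gamma$ and $\ell\ge\gamma L$. If $8j^{11}\le(\gamma-\gamma')L$, formula (24) involves only data with index at least $\gamma'L$. For these $j$, (25) therefore holds with every power of $h$. The remaining $j$ exceed a constant multiple of $L^{1/11}$. By (25) with $M$ large, their total contribution is also smaller than every power of $h$. Hence $w$ is negligible, and so is $v$ by (23).

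By induction, $X^n$ is negligible. In particular, $\|\log(p/\hat q_L)\|_\infty=\|\log(1+w_L)\|_\infty\le Ch^n$. ∎
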